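# Optimal Scaling of Hamiltonian Monte Carlo with Fast Components: Beyond the Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal scaling theory and Gaussian computations suggest that Hamiltonian Monte Carlo samples a $d$-dimensional target with condition number $\kappa$ in about $\kappa^{1/2}d^{1/4}$ gradient evaluations. We determine its worst-case cost from a warm start, for strongly log-concave targets whose Hessian is Lipschitz in Frobenius norm. When each of $d$ and $\kappa$ exceeds a power of the logarithm of the other, this cost is
$$\kappa^{3/5}d^{1/5}+\kappa^{1/2}d^{1/4}$$
up to logarithmic factors. The familiar law is thus correct for $d\ge\kappa^2$ and fails below this threshold. The upper bound is attained by jittering every leapfrog step. The lower bound covers all step sizes and trajectory lengths, as well as the No-U-Turn sampler. We also prove that no finite amount of smoothness restores the square-root law, and that a fixed number of fast components suffices to break it.

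**Keywords:** Optimal scaling, condition number, leapfrog integrator, mixing time, Markov chain Monte Carlo

## 1 Introduction

This paper concerns the efficiency of Metropolis algorithms on targets whose components live on very different scales. The narrow, or fast, components limit the size of the moves, while the wide ones determine how far the chain has to travel.

For targets with *iid* components, Roberts, Gelman and Gilks [25] showed that the random walk Metropolis algorithm should accept a proportion 0.234 of its proposals. Bédard [4] found that finitely many fast components can invalidate this rule. They then dictate the proposal scaling, and the slow components move on a time scale of $\kappa$ iterations, where $\kappa$ is the squared ratio of the two scales. She closed by asking what happens for correlated targets and for other algorithms.

We take up this question for Hamiltonian Monte Carlo (HMC, [14]), whose long trajectories are meant to replace $\kappa$ by $\sqrt\kappa$. Its cost grows as $d^{1/4}$ on *iid* targets [5], and about $\kappa^{1/2}d^{1/4}$ gradient evaluations suffice on Gaussian targets [1]. The exact Hamiltonian flow also enjoys the square-root speed-up on strongly log-concave targets ([21], [22]). For the discretized algorithm on targets with a Lipschitz Hessian, Chen, Gatmiry and Jiang [11] obtained a cost of order $\kappa d^{1/4}$.

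Recently, Bou-Rabee ([6], [7]) and Oberdörster [23] proved accelerated rates for Metropolis-adjusted samplers under additional regularity. The paper [7] also gives an example, in dimension of order $\log\kappa$, where HMC with a fixed step size and random durations is not fully accelerated. Earlier lower bounds, for a fixed step size and a fixed number of steps, appear in [19].

We identify the worst-case cost jointly in $\kappa$ and $d$, under the smoothness assumption of [11]. As in [4], there are two regimes. When $d\ge\kappa^2$, the prediction of the classical theory holds for every target in the class. When $d<\kappa^2$, the fast components heat up during the long time needed to move the slow ones. The step size must then shrink with $\kappa$, and the exponent $1/2$ becomes $3/5$.

For the upper bound, we construct a modified energy that is nearly a martingale along a trajectory with random steps. It replaces the shadow Hamiltonian [15], and only requires three derivatives. Randomized integrators were used to compensate for low regularity in [8]. We borrow the use of approximate stationarity along the trajectory from [11], and we adapt the Poisson equation argument of [9] and [21] to the discretized flow.

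For the lower bound, we perturb the fast components at the scale of one step, as was done in [12] and [19]. Our perturbation is a random field. A trajectory rarely revisits a location, so it receives independent kicks, much as in stochastic acceleration [17]. This allows us to follow it long after it has left the unperturbed trajectory.

Section 2 describes the targets and the algorithms. The main results are in Section 3, followed by an extension in Section 4 and a discussion in Section 5. The theorems are proved in Appendix A, using the lemmas of Appendix B and the auxiliary results of Appendix C.

## 2 Sampling Using Hamiltonian Monte Carlo

### 2.1 The Target Distribution

Let $\pi\propto e^{-U}$ be a density on $\mathbf R^d$. We write $|\cdot|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix or tensor. For an integer $r\ge2$, let $\mathcal U_r(d,\kappa)$ be the set of $C^r$ potentials such that, for all $x$ and $v$,
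$$\kappa^{-1}I_d\preceq\nabla^2U(x)\preceq I_d,\qquad |\nabla^jU(x)[v]|\le|v|\quad(3\le j\le r).\tag{1}$$
For $r=3$, the second condition says that the Hessian is 1-Lipschitz in Frobenius norm. No independence between the components is assumed.

The constants 1 in (1) amount to measuring length on the scale of the fastest components. For instance, take the target $\prod_j\theta_jf(\theta_jx_j)$ of [4], with $-\log f$ strongly convex and with bounded derivatives of orders $2,\dots,r$. After a change of units it satisfies (1), with $\kappa$ of order $\max_j\theta_j^2/\min_j\theta_j^2$.

### 2.2 The Algorithm and its Cost

For $z=(x,p)$, let $H(z)=U(x)+|p|^2/2$, and let $\mu\propto e^{-H}$ be the associated probability measure. The leapfrog step of size $t$ is
$$\Psi_t(x,p)=\Big(x',\;p-\tfrac t2\big(\nabla U(x)+\nabla U(x')\big)\Big),\qquad x'=x+tp-\tfrac{t^2}2\nabla U(x).$$
It preserves Lebesgue measure. Its inverse is $\Psi_{-t}$, which is conjugate to $\Psi_t$ by $p\mapsto-p$.

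A *tuning* is a probability distribution on pairs $(h,\rho)$, where $h>0$ and $\rho$ is a probability measure on $[h,2h]$. It may depend on $d$ and $\kappa$. From the state $x_0$, one iteration proceeds as follows.

1. Draw $(h,\rho)$ from the tuning, then *iid* step sizes $(h_k)_{k\in\mathbf Z}$ from $\rho$. Independently, draw $p_0\sim N(0,I_d)$.
2. Define the orbit $z_k=(x_k,p_k)$ by $z_k=\Psi_{h_k}z_{k-1}$, $k\in\mathbf Z$.
3. Select a random index $I$ and move to $x_I$.

The selection rule may depend on the target and on everything drawn. We only require that the chain be reversible with respect to $\pi$, and that
$$\mathrm P\big(I=k\mid z_0,h,\rho,(h_j)_j\big)\le e^{H(z_0)-H(z_k)},\qquad k\in\mathbf Z.\tag{2}$$
Condition (2) follows from detailed balance along the orbit. It holds for the Metropolis rule with any fixed or random number of steps, and for the No-U-Turn sampler [16]. A point mass $\rho$ gives the usual integrator with equal steps.

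Let $\mathsf G$ be the mean number of gradient evaluations per iteration in stationarity, counting at least one per iteration. Thus $\mathsf G\ge\max(1,\mathrm E|I|)$. An initial law is *$M$-warm* if its density with respect to $\pi$ is at most $M$.

The *cost* of the chain is $\mathsf G$ times the number of iterations needed to be within $1/4$ of $\pi$, in total variation, from every 2-warm start. We study
$$\mathcal C_r(d,\kappa)=\inf_{\text{tunings}}\ \sup_{U\in\mathcal U_r(d,\kappa)}\ \inf_{\text{selection rules}}\ \text{cost}.$$

## 3 Optimal Scaling Results

### 3.1 A New Scaling Law

**Theorem 1.** *Let $N_*=\kappa^{3/5}d^{1/5}+\kappa^{1/2}d^{1/4}$. There is an absolute constant $C$ such that, whenever $d\ge C$ and $\kappa\ge(\log d)^C$,*
$$\frac{\kappa^{-C/d}\,N_*}{\log^C(\kappa d)}\ \le\ \mathcal C_3(d,\kappa)\ \le\ N_*\log^C(\kappa d).$$

**Remark 1.** The factor $\kappa^{-C/d}$ is bounded below as soon as $d\ge\log\kappa$. In a fixed dimension $d$, the exponent of $\kappa$ lies between $3/5-C/d$ and $3/5$.

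**Remark 2.** The first term of $N_*$ dominates exactly when $d\le\kappa^2$. The two terms come from two sources of energy error. The endpoints of a trajectory contribute a variance of order $h^4d$, and each step contributes a variance of order $h^6d$. Both totals must remain bounded over the $\sqrt\kappa/h$ steps needed to move the slow components.

### 3.2 An Optimal Tuning

Given $h>0$ and an integer $n$, consider the following chain.

- With probability $1/2$, it stays where it is.
- With probability $1/4$, it proposes one leapfrog step, of size uniform on $(0,2h)$.
- With probability $1/4$, it draws $k$ uniformly from $\{1,\dots,n\}$ and proposes $k$ leapfrog steps, with independent sizes uniform on $[h,2h]$.

A proposal $z'$ is accepted with probability $1\wedge e^{H(z_0)-H(z')}$. The law of the sequence of steps is invariant under reversal, so the chain is reversible and belongs to the class of Section 2.2.

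**Theorem 2.** *There are absolute constants $C,C_1,C_2,C_3$ with the following property. Let $d,\kappa,M\ge1$ and $\eta\in(0,1)$, and set*
$$q=C_3\log\frac{2\kappa dM}{\eta},\qquad h=q^{-C_2}\min\big\{\kappa^{-1/10}d^{-1/5},\,d^{-1/4}\big\},\qquad n=\Big\lceil \frac{C_1\sqrt\kappa}h\Big\rceil.$$
*For every $U\in\mathcal U_3(d,\kappa)$ and every $M$-warm start, the chain is within $\eta$ of $\pi$ in total variation after $\lceil C\log(2M/\eta)\rceil$ iterations. These use at most $q^CN_*$ gradient evaluations.*

## 4 Smoother Targets and Extensions

Since Gaussian targets can be sampled at the square-root rate, one might hope that bounds on a few more derivatives would restore it. The next result rules this out, even if the step size is chosen from a large list after examining the target.

**Theorem 3.** *For every integer $r\ge2$, there is a constant $C=C(r)$ with the following property. Let $d\ge C$ and $\kappa\ge(\log d)^C$, and let a family of at most $\kappa d$ tunings be given. Then there is a $C^\infty$ potential in $\mathcal U_r(d,\kappa)$ on which each of these tunings, with any selection rule, has cost at least*
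$$\frac{\kappa^{-C/d}\,(\kappa^rd)^{1/(2r-1)}}{\log^C(\kappa d)}.$$

Since $r/(2r-1)>1/2$, for every $r$ there is a fixed dimension in which the exponent of $\kappa$ exceeds $1/2$. Hence, for the algorithms of Section 2.2, no bound of the form $C(d)\,\kappa^{1/2+o(1)}$ holds on any of the classes $\mathcal U_r$.

## 5 Discussion

A message of [4] is that a few fast components can overturn a rule derived from *iid* targets. For the random walk algorithm, they change the optimal acceptance rate. For HMC, they can change the order of the optimal step size, which falls below the stability limit of the integrator by a power of $\kappa$.

The lower bounds concern the algorithms of Section 2.2. They do not cover partial momentum refreshment, state-dependent steps, other integrators, or samplers built on other principles such as [10]. Inhomogeneous scalings remain a remedy when the fast directions are known, since they reduce $\kappa$. The upper bound requires a warm start and is proved for $r=3$; we do not establish that Theorem 3 is sharp for other values of $r$. Finally, the fast components in our examples are dependent within small blocks, and it would be interesting to know the exponent for fully independent components.

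## Appendix A. Proofs of the Theorems

The constants $c,C>0$ may change from line to line. They are absolute in the upper bound, and may depend on $r$ in the lower bounds. We write $\|\cdot\|$ for the norm of $L^2(\mu)$.

### Proof of Theorem 2

We choose a small absolute constant $\gamma$, and then $C_1$, $C_2$, $C_3$ large, in this order. Since $nh^6d\le CC_1\sqrt\kappa\,h^5d$, Lemma B.2 applies. We use its set $\mathcal D$, its event $\mathcal G$ and its laws $\mathrm P_k$, and we put $\eta_0=10ne^{-q}$.

Let $0<\pi(S)\le1/2$ and $f=\mathbf 1_S-\pi(S)$. Let $\mathcal E$ be the mean squared change of $f$ in one stationary iteration. On $\mathcal D$ and on $\mathcal G$ respectively, short and long proposals are accepted with probability at least $e^{-2\gamma}$. Hence
$$\frac1{2h}\int_0^{2h}\|\mathbf 1_{\mathcal D}(f\circ\Psi_t-f)\|^2dt+\frac1n\sum_{k=1}^n\mathrm E_0\big[\mathbf 1_{\mathcal G}(f(x_k)-f(x_0))^2\big]\le C\mathcal E.\tag{A.1}$$

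Take $\psi$ and $\Delta_t$ from Lemma B.3. Telescoping gives
$$\mathrm E_0\big[\mathbf 1_{\mathcal G}f(x_0)(\psi(z_n)-\psi(z_0))\big]=\sum_{k=0}^{n-1}\mathrm E_0\big[\mathbf 1_{\mathcal G}f(x_0)\Delta_{h_{k+1}}(z_k)\big].\tag{A.2}$$
By volume preservation, $d\mathrm P_0/d\mathrm P_k=e^{H(z_k)-H(z_0)}$, which lies in $[e^{-2\gamma},e^{2\gamma}]$ on $\mathcal G$. The left side of (A.2) is therefore at least $-C\sqrt\kappa\|f\|^2$.

We modify the right side in three stages, using the Cauchy–Schwarz inequality and $\|\Delta_t\|\le Ch\|f\|$.

- Replacing $f(x_0)$ by $f(x_k)$ costs at most $Cnh\|f\|\sqrt{\mathcal E}$, by (A.1).
- Replacing $\mathrm E_0$ by $\mathrm E_k$ costs at most $C\gamma nh\|f\|^2$.
- Removing $\mathbf 1_{\mathcal G}$ costs at most $Cnh\|f\|\sqrt{\eta_0}$, because $|f|\le1$.

Each term is now an average of $\mu(f\Delta_t)$ over $t\in[h,2h]$. Lemma B.3 and (A.1) yield
$$\tfrac34\|f\|\le C\big((\gamma+C_1^{-1})\|f\|+\sqrt{\mathcal E}+\sqrt{\eta_0}\big),$$
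where $C$ does not depend on $\gamma$ or $C_1$. Thus $\mathcal E\ge c\,\pi(S)$ whenever $C\eta_0\le\pi(S)\le1/2$.

For $C_3$ large we have $C\eta_0\le s:=\eta/(2M)$, so the $s$-conductance $\Phi_s$ of the chain is at least $c$. By [20], a lazy reversible chain with an $M$-warm start is within $Ms+M(1-\Phi_s^2/2)^m$ of $\pi$ after $m$ iterations. Each iteration uses at most $n+1$ gradients, and the theorem follows. □

### Proof of Theorem 3

**Parameters.** Let $N=\kappa d$. For a large constant $C_0=C_0(r)$, put
$$\Gamma=\max\{C_0\log N,\,N^{C_0/d}\},\qquad D=\Big\lceil\frac{200\log N}{\log\Gamma}\Big\rceil,\qquad\Lambda=\Gamma^{2r+14},$$
$$N_0=(\kappa^rd)^{1/(2r-1)},\qquad\lambda=\sqrt\kappa/N_0.$$
If the constant of the theorem is large enough, then
$$200\le D\le\min(\Gamma,d/8),\qquad\kappa\ge\Gamma^{24},\qquad 1/N\le\lambda\le1/\Gamma.$$
We shall repeatedly use $(C/\Gamma)^D\le N^{-100}$ and $Ce^{-c\Gamma^2}\le N^{-200}$.

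**A random target.** Fix a smooth function $\chi$ supported in $[-1/2,1/2]$, with $\int\chi^2=1$. Let $\mathsf B$ be a white noise on the torus $\mathbf R^D/\mathbf Z^D$, and define the periodic Gaussian field
$$W(y)=a_0\int\prod_{i=1}^D\lambda^{-1/2}\chi\Big(\frac{y_i-y_i'}\lambda\Big)\,\mathsf B(dy'),\qquad a_0=\lambda^r\Gamma^{-r-1}.\tag{A.3}$$
Here the differences $y_i-y_i'$ are reduced modulo 1 to $[-1/2,1/2)$. Let $\mathcal W$ be the event that $\sup_y|\nabla^jW(y)|\le1/2$ for $0\le j\le r$.

A *rough block* is a $D$-dimensional target with potential $V(\Gamma^{-2}x)$, where
$$V(y)=\tfrac12\sum_{i=1}^D\omega_i^2y_i^2+W(y).$$
The $\omega_i$ are *iid* uniform on $[1,2]$, and $W$ is independent of them and conditioned on $\mathcal W$. A *Gaussian component of frequency $\theta$* has potential $\theta^2x^2/2$. Our target is the product of the following factors, drawn independently:

- (a) one Gaussian component of frequency $\kappa^{-1/2}$;
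- (b) one Gaussian component of frequency $1/\Gamma$;
- (c) $\lceil d/(4D)\rceil$ rough blocks;
- (d) $\lceil d/4\rceil$ Gaussian components with frequencies uniform on $[\Gamma^{-12},2\Gamma^{-12}]$;
- (e) Gaussian components of frequency 1 in the remaining coordinates, of which there are at least $D$.

Every realization belongs to $\mathcal U_r(d,\kappa)$. The components (d) are only needed for Theorem 1.

**Efficient proposals are rejected.** For given steps $h_1,\dots,h_k$, define the *affinity*
$$\mathcal A_k=\int e^{-(H(z_k)-H(z_0))/2}\,\mu(dz_0).$$
It is at most 1, by the Cauchy–Schwarz inequality and volume preservation. It is the product of the affinities of the factors. By (2), it bounds the stationary probability of selecting $k$. For a Gaussian component with transfer matrix $\mathbf M_k$, as in Lemma B.4, a Gaussian integral gives
$$\mathcal A_k=2\,(2+|\mathbf M_k|^2)^{-1/2}.\tag{A.4}$$

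Call $(h,k)$ *efficient* if $k\ge1$ and $\min(1,k^2h^2/\kappa)\ge\Lambda k/N_0$. In that case
$$k\le N,\qquad kh^2\ge\Lambda\lambda\sqrt\kappa,\qquad h\ge\Lambda\lambda.\tag{A.5}$$
We claim that, for every efficient $(h,k)$ and every $\rho$,
$$\mathrm E\,\mathcal A_k\le2N^{-20},\tag{A.6}$$
where the expectation is over the target and the steps. There are three cases.

*Case 1: $h>\sqrt\Gamma$.* For $t>\sqrt\Gamma$, conjugate the matrix $-\mathbf A(t)$ of Lemma B.4 by $\mathrm{diag}(1,-1)$. The result has nonnegative entries, and diagonal entries at least $\Gamma/2-1$. Hence $|\mathbf M_k|\ge\Gamma/2-1$ for each component (e), and (A.4) gives $\mathcal A_k\le(C/\Gamma)^D$.

*Case 2: $h\le\sqrt\Gamma$ and $kh^4\mathrm{Var}(h_1)\ge\Gamma^8$.* Lemma B.4(i) applies to component (b), and gives $\mathrm E\mathcal A_k\le Ce^{-c\Gamma^2}$.

*Case 3: $h\le\sqrt\Gamma$ and $kh^4\mathrm{Var}(h_1)<\Gamma^8$.* Since $\lambda^{2r-1}\sqrt\kappa\,d=1$, (A.5) gives $kh^2\lambda^{2r-2}d\ge\Lambda$. Lemma B.5 then applies to the blocks (c).

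This proves (A.6). Reversing the momentum gives the same bound for negative indices. We integrate over $(h,\rho)$, and sum over $|k|\le N$ and over the given tunings. It follows that there is one realization of the target such that, for all these tunings and all selection rules,
$$\mathrm P\big((h,|I|)\text{ is efficient}\big)\le N^{-10}\quad\text{in stationarity}.\tag{A.7}$$

**The slow component.** Let $s$ be component (a) and $p^s$ its momentum. Put $\zeta=(s/\sqrt\kappa,p^s)$ and $f=\tanh(s/\sqrt\kappa)$. If $h\le\sqrt\kappa$, each step multiplies $\zeta$ by $I_2+O(h/\sqrt\kappa)$. Since $f$ is bounded, in all cases
$$(f(x_k)-f(x_0))^2\le C(1+|\zeta_0|^2)\min(1,k^2h^2/\kappa).$$
Moreover, $\mathrm P(|\zeta_0|^2>\Gamma)=e^{-\Gamma/2}$. By (A.7), the mean squared change of $f$ in one stationary iteration is at most
$$C\Gamma\Lambda\,\mathrm E|I|/N_0+CN^{-10}\le C\Gamma\Lambda\,\mathsf G/N_0.$$
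By reversibility and the inequality $1-x^m\le m(1-x)$ on $[-1,1]$, the mean squared change over $m$ iterations is at most $m$ times this quantity.

Now start from $\pi(\cdot\mid s>0)$, which is 2-warm. If the chain is within $1/4$ of $\pi$ after $m$ iterations, it ends in $\{s\le0\}$ with probability at least $1/4$. It starts in $\{s\le\sqrt\kappa/10\}$ with probability less than $0.08$. The mean squared change of $f$ is thus at least $c$ from this start, and hence at least $c/2$ in stationarity. We conclude that $m\mathsf G\ge cN_0/(\Gamma\Lambda)$, which implies the stated bound. □

### Proof of Theorem 1

The upper bound follows from Theorem 2. For $d\le\kappa^2$, the lower bound is Theorem 3 with $r=3$.

For $d>\kappa^2$, we repeat the preceding proof with $r=3$ and $N_0=\sqrt\kappa\,d^{1/4}$, so that $\lambda=d^{-1/4}$ and $\Lambda=\Gamma^{20}$. Only Case 3 changes. Lemma B.5 still applies if $kh^2\ge\Gamma^{16}$, so we assume that $kh^2<\Gamma^{16}$.

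Consider a component (d) of frequency $\Gamma^{-12}\omega$, and let $\varepsilon=\Gamma^{-12}h$. Let $m_*$ be the sum of the two off-diagonal entries of $\mathbf M_k$. Since $\det\mathbf M_k=1$, we have $|\mathbf M_k|^2\ge2+m_*^2$.

Suppose first that $k\varepsilon<1/\Gamma$. In complex notation, $\mathbf A(t)\zeta=(1+O(\varepsilon))\zeta+(it^3/8)\bar\zeta$. In the product of the $k$ matrices, the coefficient of $\bar\zeta$ is therefore $\sum_l(it_l^3/8)(1+O(k\varepsilon))$. Its imaginary part is $m_*/2$, so $|m_*|\ge ck\varepsilon^3$.

Suppose next that $k\varepsilon\ge1/\Gamma$. We have $k\varepsilon^2\le\Gamma^{-8}$, so Lemma B.4(ii) gives
$$|m_*|=(\varrho^{-1}-\varrho)\,|\sin\varphi_k|+O(\varepsilon^2\Gamma^{-3}),\qquad\varrho^{-1}-\varrho\ge c\varepsilon^2.$$
By Fubini's theorem and Markov's inequality, outside a set of step sequences of probability $N^{-100}$, this holds for all but a fraction $N^{-100}$ of the values of $\omega$. By Lemma B.4(iii), $|\sin\varphi_k|\ge c/\Gamma$ for at least half of the values of $\omega$.

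In both situations, outside the exceptional step sequences, at least a third of the values of $\omega$ satisfy
$$d\,m_*^2\ge c\min\big(\Gamma^{-50}dh^4,\ \Gamma^{-72}dk^2h^6\big)\ge c\,\Gamma^{-72}\Lambda^4=c\,\Gamma^8,$$
where we used (A.5). By (A.4) and the independence of the frequencies, the components (d) have a mean total affinity of at most $e^{-c\Gamma^8}+N^{-100}$. Thus (A.6) holds, and the rest of the proof is unchanged. □

## Appendix B. Lemmas

In Lemmas B.1 to B.3, $U\in\mathcal U_3(d,\kappa)$. Let $\Phi_s z=(X_s,P_s)$ be the exact Hamiltonian flow, which preserves $H$ and $\mu$. Its generator is $A=p\cdot\nabla_x-\nabla U\cdot\nabla_p$. We define
$$g=\nabla U,\qquad Q=\nabla^2U,\qquad g'=Ag=Qp,\qquad g''=A^2g,$$
$$J=p\cdot g,\qquad G=|g|^2,\qquad K=|g'|^2,\qquad L=g\cdot Qg'.$$
A subscript $s$ on one of these functions denotes evaluation at $\Phi_sz$.

For a function of $z$ involving times in $[0,hu]$, with $u\ge2$, we write $\mathcal O(b)$ if its $L^q(\mu)$ norm is at most $C(qu)^Ce^{Chu}b$ for all $q\ge2$. By Hölder's inequality, $\mathcal O(b)\mathcal O(b')=\mathcal O(bb')$.

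A signed measure $\sigma$ on $[0,\infty)$ is *localized* if $\int e^{cu}|\sigma|(du)\le C$. We write $\sigma[J]=\int J_{hu}\,\sigma(du)$, and similarly for other functions. For small $h$, bounds $\mathcal O(b)$ can be integrated against localized measures.

### A Modified Energy

**Lemma B.1.** *Let $h\le c$ and $h^4d\le1$. There is a function $F$ such that, uniformly in $\xi\in[1,2]$,*
$$(H+F)\circ\Psi_{h\xi}-(H+F)=\Xi_\xi+\mathcal O(h^6d),$$
*where $\Xi_\xi=\mathcal O(h^3\sqrt d)$ and $\int_1^2\Xi_\xi\,d\xi=0$. Both $F-\mu(F)$ and $F\circ\Psi_{h\xi}-\mu(F)$ are $\mathcal O(h^2\sqrt d)$.*

*Proof.* We use the moment bounds of Lemma C.1 throughout.

**Step 1: comparison with the exact flow.** Let $t=h\xi$, and let
$$\mathcal T[\phi]=\int_0^t\phi_s\,ds-\tfrac t2(\phi_0+\phi_t)$$
be the error of the trapezoidal rule. Put
$$Y=\int_0^t(t-s)(g_s-g_0)\,ds=\tfrac{t^3}6g_0'+\mathcal O(h^4\sqrt d),\qquad T=\mathcal T[g]=\mathcal O(h^3\sqrt d).$$
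For $s\ge t$, the prefix $\Delta$ denotes the value of a function at $\Phi_{s-t}\Psi_tz$ minus its value at $\Phi_sz$. The definitions give
$$\Delta X_s=Y+\int_t^s\Delta P_u\,du,\qquad\Delta P_s=T-\tfrac t2\Delta g_t-\int_t^s\Delta g_u\,du.\tag{B.1}$$
Since $|\Delta g|\le|\Delta X|$, Gronwall's inequality shows that $\Delta X_s$, $\Delta P_s$ and $\Delta g_s$ are $\mathcal O(h^3\sqrt d)$. Consequently,
$$\Delta X_s=Y+(s-t)T+\mathcal O(h^5\sqrt d).$$

We next show that, uniformly in $\vartheta\in[0,1]$,
$$RP_s=\mathcal O(h^3\sqrt d),\qquad\text{where }R=Q(X_s+\vartheta\Delta X_s)-Q(X_s).\tag{B.2}$$
Condition on $X_s$ and regard everything as a function of the standard Gaussian vector $P_s$. By (B.1), $\Delta X_s$ is a linear combination of values of $\nabla U$, with total absolute weight at most $Cs^2$. The evaluation points are $Cse^{Cs}$-Lipschitz in $P_s$. The Jacobian matrix of $\Delta X_s$ thus has Frobenius norm at most $b=Cs^3e^{Cs}\sqrt d$.

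By (1), we have $|R|\le|\Delta X_s|$, $|\nabla_PR|\le b$ and $|\mathrm{div}_PR|\le b$. For the last bound, observe that $v\cdot\mathrm{div}_PR$ is $\vartheta$ times the Frobenius product of $\nabla^3U[v]$ with the Jacobian. Proposition C.2 now gives (B.2).

Integrating (B.2) over $\vartheta$ gives $P_s\cdot\Delta g_s=g_s'\cdot\Delta X_s+\mathcal O(h^6d)$. We also have
$$|\Delta g_u-Q_u\Delta X_u|\le|\Delta X_u|^2,\qquad\Delta X_u=\tfrac{t^3}6g_u'+\mathcal O(h^4\sqrt d).$$
Together with $g_s-g_u=\mathcal O(h\sqrt d)$, $AL=\mathcal O(d)$ and $h^2\sqrt d\le1$, these imply
$$g_s\cdot\Delta g_u=\tfrac{t^3}6L_0+\mathcal O(h^4d).$$
Setting $E_s=T\cdot g_s+g_s'\cdot(Y+(s-t)T)$, we obtain
$$\begin{aligned}\Delta J_s&=E_s-\big(s-\tfrac t2\big)\tfrac{t^3}6L_0+\mathcal O(h^5d),\\ \Delta G_s&=\tfrac{t^3}3L_0+\mathcal O(h^4d),\qquad\Delta K_s=\mathcal O(h^3d).\end{aligned}\tag{B.3}$$
The last estimate uses (B.2) with $\vartheta=1$.

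Finally, $H\circ\Psi_t-H=g_t\cdot Y+P_t\cdot\Delta P_t+\mathcal O(h^6d)$, and $P_t\cdot g_s=J_s-\int_s^tg_u\cdot g_s\,du$. Hence
$$H\circ\Psi_t-H=\mathcal T[J]+B_1+B_2+B_3+\mathcal O(h^6d),\tag{B.4}$$
where
$$B_1=g_t\cdot Y,\qquad B_2=-\mathcal T\Big[s\mapsto\int_s^tg_u\cdot g_s\,du\Big],\qquad B_3=-\tfrac t2\,g_t'\cdot Y.$$

**Step 2: reduction to $G$ and $K$.** Polarization and the bound $g_u'-g_v'=\mathcal O(h\sqrt d)$ give
$$g_a\cdot g_b=\frac{G_a+G_b}2-\frac{b-a}2\int_a^bK_u\,du+\mathcal O(h^4d),$$
$$g_s'\cdot(g_b-g_a)=\frac12\int_a^b(K_s+K_u)\,du+\mathcal O(h^3d).$$
Both $Y$ and $T$ are combinations of differences $g_b-g_a$. These formulas therefore express $B_1$, $B_2$, $B_3$ and $hE_s$ as linear functionals of the paths $G$ and $K$, up to $\mathcal O(h^6d)$. Direct integration gives the values of these functionals on three test paths:

| $(G_u,K_u)$ | $B_1$ | $B_2$ | $B_3$ | $E_s$ |
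|---|---|---|---|---|
| $(1,0)$ | $0$ | $0$ | $0$ | $0$ |
| $(u,0)$ | $t^3/12$ | $-t^3/8$ | $0$ | $0$ |
| $(0,1)$ | $t^4/8$ | $-t^4/24$ | $-t^4/12$ | $t^3/4$ |

**Step 3: the corrector.** Let $\mathrm E$ denote the average over $\xi$ uniform on $[1,2]$, and let $m=\mathrm E\xi^3/\mathrm E\xi$. We have $\mathcal T[J]=h\tau_\xi[J]$, where
$$\tau_\xi=\mathrm{Leb}_{[0,\xi]}-\tfrac\xi2(\delta_0+\delta_\xi).$$
The moments of $\tau_\xi$ of orders $0,1,2$ are $0$, $0$ and $-\xi^3/6$. Proposition C.3 provides a localized measure $\alpha$ with $\alpha-\mathrm E(\alpha*\delta_\xi)=\mathrm E\tau_\xi$. Comparing first and second moments shows that $\alpha$ has mass $0$ and first moment $m/12$.

By Step 2,
$$B_1+B_2+B_3+h\int E_{t+hu}\,\alpha(du)=h^2\nu_\xi[G]+h^4\nu_\xi'[K]+\mathcal O(h^6d),$$
for localized measures $\nu_\xi,\nu'_\xi$ that depend only on $\xi$. The table, together with the fact that $\alpha$ has mass $0$, shows that both have mass $0$ and that $\nu_\xi$ has first moment $-\xi^3/24$.

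Proposition C.3 now provides localized measures $\beta,\beta'$ with
$$\beta-\mathrm E(\beta*\delta_\xi)=\mathrm E\nu_\xi,\qquad\beta'-\mathrm E(\beta'*\delta_\xi)=\mathrm E\nu_\xi'.$$
Comparing first moments shows that $\beta$ has mass $m/24$. We set
$$F=h\alpha[J]+h^2\beta[G]+h^4\beta'[K].$$
By (B.3),
$$F\circ\Psi_t-F\circ\Phi_t=h\int E_{t+hu}\,\alpha(du)+h^2t^3\Big(-\frac16\cdot\frac m{12}+\frac13\cdot\frac m{24}\Big)L_0+\mathcal O(h^6d),\tag{B.5}$$
and the coefficient of $L_0$ vanishes. Adding (B.4), (B.5) and $F\circ\Phi_t-F$ gives the claimed identity, with
$$\Xi_\xi=h(\tau_\xi+\alpha*\delta_\xi-\alpha)[J]+h^2(\nu_\xi+\beta*\delta_\xi-\beta)[G]+h^4(\nu_\xi'+\beta'*\delta_\xi-\beta')[K].$$

By construction, $\mathrm E\,\Xi_\xi=0$. The first of the three measures annihilates affine functions, and the other two annihilate constants. Taylor's formula and the bounds on $A^2J$, $AG$ and $AK$ give $\Xi_\xi=\mathcal O(h^3\sqrt d+h^5d)=\mathcal O(h^3\sqrt d)$.

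Similarly, the bounds on $AJ$, $G-\mu(G)$ and $K$ give $F-\mu(F)=\mathcal O(h^2\sqrt d)$. Since (B.5) is $\mathcal O(h^4d)$, the same bound holds for $F\circ\Psi_t-\mu(F)$. □

### Energy Along a Trajectory

Fix $\gamma\in(0,1/2)$ and let
$$\mathcal D=\Big\{z:\ h+h^2(|p|+|g|)\le\gamma,\ \sup_{|t|\le2h}|H(\Psi_tz)-H(z)|\le\gamma\Big\}.$$
Consider an orbit $z_0,\dots,z_n$ with *iid* steps uniform on $[h,2h]$. Let $\mathrm P_k$ be the law under which $z_k\sim\mu$, independently of the steps. Let $\mathcal G$ be the event that $z_j\in\mathcal D$ and $|H(z_i)-H(z_j)|\le2\gamma$ for all $0\le i,j\le n$.

**Lemma B.2.** *There is a constant $C=C(\gamma)$ such that, if $q\ge\max(2,\log n)$ and $q^C(h+h^4d+nh^6d)\le1$, then*
$$\mu(\mathcal D^c)\le e^{-q}\qquad\text{and}\qquad\mathrm P_k(\mathcal G^c)\le10ne^{-q}\quad(0\le k\le n).$$

*Proof.* Let $w=|p|+|g|$ and $0\le t\le2h$. In the notation of the previous proof, we have pointwise
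$$|Y|\le Ch^3w,\qquad|T|\le Ch^2w,\qquad|\Delta P_t-T|\le Ch^4w.$$
Thus $H\circ\Psi_t-H$ differs from $\mathcal T[J]+B_1+B_2$ by at most $Ch^4w^2$. Up to the same error, we may replace each $g_a\cdot g_b$ by $(G_a+G_b)/2$. The resulting expression vanishes when $J$ and $G$ are constant, so
$$\sup_{0\le t\le2h}|H\circ\Psi_t-H|\le C\int_0^{2h}\big(h|AJ|+h^2|AG|\big)\circ\Phi_s\,ds+Ch^4w^2=\mathcal O(h^2\sqrt d).$$
Negative $t$ are handled by reversing the momentum. Markov's inequality in $L^q$ gives the first claim.

Under $\mathrm P_0$, let $k^*$ be the first $j$ such that $|H(z_j)-H(z_0)|>\gamma$. Volume preservation gives, for every $\phi\ge0$,
$$\mathrm E_0[\mathbf 1_{k^*>j}\,\phi(z_j)]\le e^\gamma\mu(\phi).\tag{B.6}$$
We sum the identity of Lemma B.1 up to time $k^*\wedge n$. The terms $\mathbf 1_{k^*>j}\,\Xi_{h_{j+1}/h}(z_j)$ are martingale differences. We apply Burkholder's inequality to them and the triangle inequality to the remainders, using (B.6) in both cases. Taking the maximum over the possible boundary terms in $F$ costs a factor $n^{1/q}\le e$. Hence
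$$\Big(\mathrm E_0\max_{j\le k^*\wedge n}|H(z_j)-H(z_0)|^q\Big)^{1/q}\le Cq^C\big(\sqrt{nh^6d}+nh^6d+h^2\sqrt d\big)\le\gamma/e.$$
It follows that $\mathrm P_0(k^*\le n)\le e^{-q}$.

Under $\mathrm P_k$, we apply this bound forwards and backwards from $z_k$. By (B.6), the possibility that some $z_j$ lies outside $\mathcal D$ adds at most $(n+1)e^\gamma e^{-q}$. □

### Progress in One Step

**Lemma B.3.** *Let $f$ be a function of $x$ with $|f|\le1$ and $\pi(f)=0$, and let*
$$\mathcal E_1=\frac1{2h}\int_0^{2h}\|\mathbf 1_{\mathcal D}(f\circ\Psi_t-f)\|^2dt.$$
*There is a function $\psi$ with $\|\psi\|\le2\sqrt\kappa\|f\|$ such that, for $t\in[h,2h]$, the increment $\Delta_t=\mathbf 1_{\mathcal D}(\psi\circ\Psi_t-\psi)$ satisfies $\|\Delta_t\|\le Ch\|f\|$ and*
$$\mu(f\Delta_t)\le-\tfrac34h\|f\|^2+Ch\|f\|\Big(\gamma\|f\|+\sqrt{\mathcal E_1}+\sqrt{\mu(\mathcal D^c)}\Big).$$
*The constant $C$ does not depend on $\gamma$.*

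*Proof.* Let $\mathcal L\phi=\mathrm{tr}\,\nabla^2\phi-g\cdot\nabla\phi$. The image of $C_c^\infty$ under $\mathcal L$ is dense among the centred functions of $L^2(\pi)$ (see [13]). Choose $\phi\in C_c^\infty$ with $\|\mathcal L\phi+f\|\le\|f\|/4$, and put
$$\psi=p\cdot\nabla\phi,\qquad B=A\psi=p\cdot\nabla^2\phi\,p-g\cdot\nabla\phi,$$
$$\Omega=|\nabla^2\phi\,p|+|\nabla^2\phi|+|p\cdot Q\nabla\phi|+|Q\nabla\phi|.$$
Bochner's identity reads $\|\mathcal L\phi\|^2=\pi(|\nabla^2\phi|^2)+\pi(\nabla\phi\cdot Q\nabla\phi)$. It gives the bound on $\|\psi\|$, as well as $\|B\|+\|\Omega\|\le C\|f\|$. The conditional mean of $B$ given $x$ is $\mathcal L\phi$, so $\mu(fB)\le-\frac34\|f\|^2$.

Let $z\in\mathcal D$ and $0\le u\le2h$. Write $\Psi_uz=(x(u),p(u))$, $e(u)=\nabla U(x(u))-\nabla U(x)$, and $w=|p|+|g|$. Then $|e(u)|\le2hw$, and differentiating in $u$ gives
$$\dot x=p(u)+\tfrac u2e,\qquad\dot p=-\nabla U(x(u))+\tfrac12(e-u\dot e),\qquad\dot e=Q\dot x.$$
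Therefore, with all functions evaluated at $\Psi_uz$,
$$\frac d{du}\psi=B+\tfrac u2\,e\cdot\nabla^2\phi\,p+\tfrac12(e-u\dot e)\cdot\nabla\phi.$$
Since $h^2w\le\gamma$, we have $|\dot e\cdot\nabla\phi|\le C\Omega$ and $|\frac d{du}(e\cdot\nabla\phi)|\le C(1+hw)\Omega$. As $e(0)=0$ and $h+h^2w\le\gamma$, integration yields
$$\Big|\psi(\Psi_tz)-\psi(z)-\int_0^tB(\Psi_uz)\,du\Big|\le C\gamma\int_0^{2h}\Omega(\Psi_uz)\,du.\tag{B.7}$$

The image of $\mathbf 1_{\mathcal D}\mu$ under $\Psi_u$ has a density with respect to $\mu$. This density lies in $[e^{-\gamma},e^\gamma]$ on $\Psi_u\mathcal D$ and vanishes elsewhere. With (B.7), this proves the bound on $\|\Delta_t\|$.

The same facts show that $\mu(f\Delta_t)$ differs from $\int_0^t\mu(\mathbf 1_{\mathcal D}\,(fB)\circ\Psi_u)\,du$ by at most $Ch\|f\|(\gamma\|f\|+\sqrt{\mathcal E_1})$. Applying the definition of $\mathcal D$ to $\Psi_{-u}$, we find
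$$\mu\big((\Psi_u\mathcal D)^c\big)\le\mu(\mathcal D^c)+\mu\big(\mathcal D\cap\Psi_u(\mathcal D^c)\big)\le(1+e^\gamma)\mu(\mathcal D^c).$$
The integrand is consequently within $C\|f\|(\gamma\|f\|+\sqrt{\mu(\mathcal D^c)})$ of $\mu(fB)$. □

### Gaussian Components

For a Gaussian component of frequency $\theta$, a leapfrog step of size $t/\theta$ acts on $(\theta x,p)$ by the matrix
$$\mathbf A(t)=\begin{pmatrix}1-t^2/2&t\\-t+t^3/4&1-t^2/2\end{pmatrix}.$$
Let $u_1,u_2,\dots$ be *iid* in $[\varepsilon,2\varepsilon]$, let $\omega\in[1,2]$, and put
$$t_l=\omega u_l,\qquad\mathbf M_j=\mathbf A(t_j)\cdots\mathbf A(t_1),\qquad s^2=\varepsilon^4\mathrm{Var}(t_1),$$
$$\bar t^{\,2}=\mathrm Et_1^3/\mathrm Et_1,\qquad\varrho=(1-\bar t^{\,2}/4)^{1/2},\qquad\mathbf S=\mathrm{diag}(\varrho,1).$$
We write $\mathbf R(\varphi)$ for the rotation by $\varphi$. The next lemma is a weak-disorder expansion of the kind found in [24].

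**Lemma B.4.** *Let $\varepsilon\le c$ and $\Gamma\ge1$. There are angles $\varphi_j$, depending on $\omega,u_1,\dots,u_j$, with $\varphi_0=0$ and the following properties.*

*(i) If $ks^2\ge\Gamma^2$, then $|\mathbf M_k|\ge ce^{c\Gamma^2}$ with probability at least $1-Ce^{-c\Gamma^2}$.*

*(ii) If $\delta:=\Gamma s\sqrt k+\Gamma^2\varepsilon^3\le1$, then with probability at least $1-Ce^{-\Gamma^2}$,*
$$|\mathbf S\mathbf M_j\mathbf S^{-1}-\mathbf R(\varphi_j)|\le C\delta\quad\text{for all }j\le k.$$

*(iii) We have $\varphi_l-\varphi_{l-1}=-\omega u_l(1+O(\varepsilon^2))$ and $\partial_\omega(\varphi_l-\varphi_{l-1})=-u_l(1+O(\varepsilon^2))$.*

*Proof.* Identifying $\mathbf R^2$ with $\mathbf C$, we have $\mathbf S\mathbf A(t)\mathbf S^{-1}\zeta=a\zeta+b\bar\zeta$, where
$$a=1-\frac{t^2}2-\frac{it}2\Big(\varrho+\frac{1-t^2/4}\varrho\Big),\qquad b=\frac{it(t^2-\bar t^{\,2})}{8\varrho},\qquad|a|^2=1+|b|^2.$$
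Set $\varphi_j=\sum_{l\le j}\arg a(t_l)$. Since $\bar t$ is proportional to $\omega$, (iii) follows from the formula for $a$.

Let $v=\mathrm{Var}(t_1)=O(\varepsilon^2)$. The choice of $\bar t$ gives $\mathrm Eb=0$. We have $|\bar t-\mathrm Et_1|=O(v/\varepsilon)$, and so $cs^2\le\mathrm E|b|^2\le Cs^2$. By the Cauchy–Schwarz inequality,
$$\mathrm E[b\,\phi(t_1)]=O(\varepsilon^2v)\quad\text{for every $O(1)$-Lipschitz }\phi.\tag{B.8}$$

Fix $\zeta_0\ne0$, and put $\zeta_l=\mathbf S\mathbf M_l\mathbf S^{-1}\zeta_0$ and $e_l=\bar\zeta_l/\zeta_l$. With $a,b$ evaluated at $t_l$ and $w=(b/a)e_{l-1}$, we have
$$\zeta_l=a(1+w)\zeta_{l-1},\qquad e_l=e_{l-1}\,\frac{\bar a}a\,\frac{1+\bar w}{1+w}.$$
Given the past, the conditional mean of $\log|a|+\log(1+w)$ is
$$\tfrac12\mathrm E|b|^2+m_1e_{l-1}+m_2e_{l-1}^2+O(\varepsilon^3s^2).$$
Here $m_1=\mathrm E(b/a)$ and $m_2=-\frac12\mathrm E[(b/a)^2]$ are both $O(\varepsilon^2v)$, by (B.8).

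For $j=1,2$, let $\Theta_j=\mathrm E[(\bar a/a)^j]$, so that $|1-\Theta_j|\ge c\varepsilon$. By (B.8), the conditional mean of $e_l^j$ is $e_{l-1}^j(\Theta_j+O(\varepsilon^2v))$. Put $c_j=m_j/(1-\Theta_j)=O(\varepsilon v)$, and
$$Z_l=\log|a|+\log(1+w)+\sum_{j=1,2}c_j(e_l^j-e_{l-1}^j).$$
The conditional mean of $Z_l$ is $\frac12\mathrm E|b|^2+O(\varepsilon s^2)$, its conditional variance is $O(s^2)$, and $|Z_l|\le C\varepsilon^3$. Summing over $l$, we obtain
$$\zeta_j=\zeta_0\exp\Big(i\varphi_j+\tfrac j2\,\mathrm E|b|^2\,(1+O(\varepsilon))+\mathfrak m_j+O(\varepsilon^3)\Big),$$
where $\mathfrak m$ is a martingale. Freedman's inequality gives
$$\mathrm P\Big(\max_{j\le k}|\mathfrak m_j|\ge x\Big)\le4\exp\Big(-\frac{cx^2}{ks^2+\varepsilon^3x}\Big).$$
Taking $x=cks^2$ proves (i). Taking $x=C\delta$, with $\zeta_0=1$ and $\zeta_0=i$, proves (ii). □

### Heating of the Rough Blocks

**Lemma B.5.** *Let $N,\Gamma,D$ be as in the proof of Theorem 3, and let $1/N\le\lambda\le1/\Gamma$. Suppose that*
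$$1\le k\le N,\quad\Gamma^3\lambda\le h\le\sqrt\Gamma,\quad kh^4\mathrm{Var}(h_1)\le\Gamma^8,\quad kh^2\lambda^{2r-2}d\ge\Gamma^{2r+10}.$$
*Then the total affinity of the $\lceil d/(4D)\rceil$ rough blocks has mean at most $2N^{-20}$.*

*Proof.* Until Step 4, we consider one block and do not condition on $\mathcal W$.

**Step 1: the field.** A partial derivative of $W$ of order $j\le r+1$ is a stationary Gaussian field with standard deviation at most $Ca_0\lambda^{-j}$. Since $D\log(D/\lambda)\le C\Gamma^2$, the inequalities of Dudley and Borell show that, for $j\le r$, its supremum norm exceeds $C\Gamma a_0\lambda^{-j}$ with probability at most $e^{-\Gamma^2}$. The tensor $\nabla^jW$ has at most $\Gamma^r$ entries. By the choice of $a_0$ in (A.3), we get $\mathrm P(\mathcal W^c)\le N^{-100}$.

At any point, $W,\partial_1W,\dots,\partial_DW$ are independent, because $\int\chi\chi'=0$. The variance of $W$ is $a_0^2$. Each $\partial_iW$ has variance
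$$\sigma^2=a_0^2\lambda^{-2}\int\chi'^2\ge8a_0^2\lambda^{-2},$$
by Wirtinger's inequality.

**Step 2: independent kicks.** In the variable $y=\Gamma^{-2}x$, the block follows the leapfrog scheme for $V$. Its steps are $u_l=\Gamma^{-2}h_l\in[\varepsilon,2\varepsilon]$, where $\Gamma\lambda\le\varepsilon\le\Gamma^{-3/2}$.

Call $\omega$ *good* if $\mathbf M_j=\mathbf R(\varphi_j)+O(1/\Gamma)$ for all $j\le k$. Here $ks^2\le4\Gamma^{-4}$, so Lemma B.4(ii) applies. By Fubini's theorem and Markov's inequality, outside a set of step sequences of probability $N^{-100}$, all but a fraction $N^{-100}$ of the values of $\omega$ are good. We fix a step sequence outside this set.

Let $H_0$ be the Hamiltonian without $W$. Draw $z_0$ from the Gaussian law proportional to $e^{-H_0}$, independently of $W$. Say that a *collision* occurs if two of the points $y_0,\dots,y_k$ are within $\lambda$ of each other, modulo 1, in every coordinate.

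We compare the true dynamics with a *fresh model*, in which the pairs $(W(y_j),\nabla W(y_j))$ are replaced by *iid* copies of $(W(0),\nabla W(0))$.

In the true model, $y_j$ is determined by $z_0$, the frequencies and the preceding pairs. Given these data, the field has the same conditional law as if the preceding points had been fixed in advance. If $y_j$ collides with none of them, its pair depends on the white noise in a cube disjoint from all the earlier cubes, and so has its unconditional law. By induction, the two models induce the same measure on sequences without collision. In particular, they have the same collision probability.

In the fresh model, the $D$ coordinates evolve independently. Fix one coordinate with a good frequency, and indices $i<j$. Then $y_j-y_i$ is a linear form in the standard Gaussian vector $(\omega y_0,p_0)$, plus independent Gaussian noise. Let $\ell=u_{i+1}+\dots+u_j$.

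- Suppose that $\ell\le1/10$. Without noise, $y_j-y_i=\sum_{i<l\le j}u_l(p_{l-1}-u_l\omega^2y_{l-1}/2)$. By Lemma B.4(iii), all the forms in parentheses are within $1/2$ of one unit vector. The linear form thus has norm at least $\ell/2\ge\varepsilon/2$.
- Suppose that $\ell>1/10$. The norm is then at least $|\sin\frac12(\varphi_j-\varphi_i)|-C/\Gamma$. The derivative of $\varphi_i-\varphi_j$ in $\omega$ lies in $[\ell/2,2\ell]$. Hence the norm is at least $1/\Gamma\ge\varepsilon$, except for a fraction $C/\Gamma$ of the values of $\omega$.

In one coordinate, $y_j-y_i$ is therefore within $\lambda$ of an integer with probability at most $C/\Gamma+C\lambda/\varepsilon\le C/\Gamma$. It follows that
$$\mathrm P(\text{collision})\le(k+1)^2(C/\Gamma)^D\le4N^{-98}.\tag{B.9}$$

**Step 3: the unnormalized affinity.** The affinity of the block is $\mathcal A=Z'/Z$, where
$$Z=\mathrm E_{z_0}e^{-W(y_0)},\qquad Z'=\mathrm E_{z_0}\exp\Big(-\frac{W(y_0)+W(y_k)}2-\frac{H_0(z_k)-H_0(z_0)}2\Big).$$

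Consider one coordinate in the fresh model, and let $\zeta=(\omega y,p)$. Then $\zeta_k=\mathbf M_k(\zeta_0+\mathfrak n)$, where $\mathfrak n$ is a centred Gaussian vector independent of $\zeta_0$. Its covariance $\Sigma$ satisfies
$$\mathrm{tr}\,\Sigma=\sigma^2\sum_{j=0}^kb_j^2\,|\mathbf M_j^{-1}(0,1)^\top|^2,$$
with $b_0=u_1/2$, $b_k=u_k/2$, and $b_j=(u_j+u_{j+1})/2$ otherwise. For a good frequency,
$$\tfrac12\mathrm{tr}\,\Sigma\ge\sigma^2k\varepsilon^2/8\ge v_0:=\Gamma^3/d.$$

Let $\phi$ be the square root of the standard Gaussian density on $\mathbf R^2$. By the Cauchy–Schwarz inequality and Plancherel's identity, the coordinate contributes the factor
$$\int\big(\phi*N(0,\Sigma)\big)\,(\phi\circ\mathbf M_k)\le\|\phi*N(0,\Sigma)\|_{L^2(\mathbf R^2)}=\det(I_2+\Sigma/2)^{-1/4}.$$
This is always at most 1, and is at most $(1+v_0)^{-1/4}$ for a good frequency. The two values of $W$ contribute the factor $e^{a_0^2/4}$.

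It remains to bound the contribution of collisions in the true model. The integrand of $Z'$ is the product of $e^{-W(y_0)/2}$ and $e^{-(W(y_0)+H(z_k)-H(z_0))/2}$. By volume preservation, the second factor has mean square $\mathrm EZ=e^{a_0^2/2}$. Hölder's inequality thus bounds this contribution by $2\,\mathrm P(\text{collision})^{1/4}$. With (B.9), we obtain
$$\mathrm EZ'\le e^{a_0^2/4}(1+v_0)^{-D/4}+N^{-23}.\tag{B.10}$$

**Step 4: normalization.** On $\mathcal W$ we have $1/2\le Z\le2$.

If $d\le\Gamma^2$, then $v_0\ge\Gamma$. By (B.10), a single block gives $\mathrm E[\mathcal A\mid\mathcal W]\le3\,\mathrm EZ'\le N^{-20}$.

If $d>\Gamma^2$, we use $Z'\le Z$ and $\mathrm E[Z\mathbf 1_{\mathcal W^c}]\le2N^{-50}$ to get
$$\mathrm E[1-\mathcal A\mid\mathcal W]\ge\tfrac12\mathrm E[(Z-Z')\mathbf 1_{\mathcal W}]\ge\tfrac12\big(1-(1+v_0)^{-D/4}-2N^{-23}\big)\ge\frac{\Gamma^2}{5d}.$$
The blocks are independent, so their mean total affinity is at most $\exp(-\Gamma^2/(20D))\le N^{-20}$.

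Adding the probability of the exceptional step sequences completes the proof. □

## Appendix C. Auxiliary Results

**Lemma C.1.** *Let $U\in\mathcal U_3(d,\kappa)$. The functions $|p|$, $|g|$, $|g'|$, $|g''|$, $G-\mu(G)$, $AJ$, $A^2J$ and $AG$ are $\mathcal O(\sqrt d)$. The functions $AK$ and $AL$ are $\mathcal O(d)$.*

*Proof.* Integration by parts gives $\pi(G)=\pi(\mathrm{tr}\,Q)\le d$. As in [18], the Brascamp–Lieb inequality gives
$$\mathrm{Var}_\pi\,\phi(g)\le\pi\big(\nabla\phi(g)\cdot Q\nabla\phi(g)\big)\le\pi\big(|\nabla\phi(g)|^2\big).$$
The law of $g$ thus satisfies a Poincaré inequality with constant 1, and hence its $L^q$ version with constant $Cq$. This proves the bounds on $|g|$ and $G-\mu(G)$.

For $|s|\le1/2$, the change of variables $x\mapsto x+sg$ gives
$$1=\pi\big(e^{U(x)-U(x+sg)}\det(I_d+sQ)\big)\ge\pi\big(e^{s(\mathrm{tr}\,Q-G)-s^2(G/2+d)}\big).$$
The positive part of the last exponent is therefore $\mathcal O(1)$. Taking $s=\pm1/(2\sqrt d)$ yields $\mathrm{tr}\,Q-G=\mathcal O(\sqrt d)$.

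For fixed $x$, the remaining functions are polynomials in $p$, possibly vector-valued. By Gaussian hypercontractivity, it suffices to bound their conditional second moments. We have
$$g''=\nabla^3U[p,p]-Qg,\qquad AJ=(p\cdot Qp-\mathrm{tr}\,Q)+(\mathrm{tr}\,Q-G),\qquad AG=2g\cdot Qp,$$
$$A^2J=\nabla^3U[p,p,p]-4g\cdot Qp,\qquad AK=2g'\cdot g'',$$
$$AL=g'\cdot Qg'+g\cdot Qg''+p\cdot\nabla^3U[g]\,Qp.$$
By (1), each of $|Q|^2$, $|\nabla^3U|^2$ and $|\nabla\,\mathrm{tr}\,Q|^2$ is at most $d$. Wick's formula then bounds the conditional second moments of $p\cdot Qp-\mathrm{tr}\,Q$, $\nabla^3U[p,p]$ and $\nabla^3U[p,p,p]$ by $2d$, $3d$ and $15d$ respectively. That of $g\cdot Qp$ is at most $G$. Finally, the matrix $\nabla^3U[g]\,Q$ has Frobenius norm at most $|g|$, and trace at most $|g|\sqrt d$ in absolute value. □

**Proposition C.2** (Meyer's inequality)**.** *Let $p$ be a standard Gaussian vector, and let $R(p)$ be a matrix-valued Lipschitz function. For $q\ge2$, with the divergence taken row by row,*
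$$\big\||Rp-\mathrm{div}R|\big\|_{L^q}\le Cq^2\Big(\big\||R|\big\|_{L^q}+\big\||\nabla R|\big\|_{L^q}\Big).$$

*Proof.* We only need to track the constant in this classical inequality. Let $\mathcal N$ be the Ornstein–Uhlenbeck number operator, and let $\mathcal R=\nabla\mathcal N^{-1/2}$ be the Gaussian Riesz transform. By [2], its adjoint has norm at most $Cq$ on $L^q$, in every dimension. Gaussian randomization extends this bound to Hilbert-valued functions.

Expanding in Hermite polynomials gives $Rp-\mathrm{div}R=\mathcal R^*(1+\mathcal N)^{1/2}R$ and $\mathcal N^{1/2}R=\mathcal R^*\nabla R$. The operator $(1+\mathcal N)^{1/2}-\mathcal N^{1/2}$ is a contraction on $L^q$, because $\sqrt{1+x}-\sqrt x$ is the Laplace transform of a probability measure. The result follows. □

**Proposition C.3.** *Let $\rho$ be uniform on $[1,2]$, and let $\sigma$ be a localized measure of mass $0$. Then $\alpha-\alpha*\rho=\sigma$ has a localized solution $\alpha$.*

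*Proof.* Take $\alpha=\sigma*\sum_{j\ge0}\rho^{*j}$. By the renewal theorem with exponential rate ([3], Section VII.2), $\sum_j\rho^{*j}$ is the sum of $\frac23\mathrm{Leb}_{[0,\infty)}$ and a localized measure. A convolution of localized measures is localized. The measure $\sigma*\mathrm{Leb}_{[0,\infty)}$ has density $\sigma([0,u])=-\sigma((u,\infty))$, which decays exponentially. □
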